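# THE MAXIMUM PRINCIPLE UNDER MERELY DIFFERENTIABLE MIXED CONSTRAINTS, AND AN IMPLICIT DIFFERENTIAL EQUATION WITHOUT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the maximum principle, with an adjoint equation, remains true when a mixed constraint $b(t,x,u)=0$ is only differentiable along the optimal process and $\partial b/\partial u$ is surjective there. In general it does not, even for smooth dynamics and one locally Lipschitz, everywhere differentiable constraint. Under bounds along the process, it does hold in three cases: the velocity sets are convex; there is one mixed constraint and the dynamics are affine in $u$; or the feasible control sets are lower semicontinuous. End point constraints and a uniformly differentiable state constraint are allowed. For analytic dynamics $x'=f(u)$ with as many mixed constraints as controls, it holds for all problems obeying these bounds exactly when $f$ takes its values in a line. The construction also gives a bounded $C^\infty$ map $h$ for which the planar equation $x'=h(t,x,x')$ has no absolutely continuous solution on any interval.

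2020 Mathematics Subject Classification: 49K15, 34A09, 34A60.
Key words and phrases: maximum principle, mixed constraints, state constraints, implicit differential equation, topological degree.

## 1. Introduction

In [11], Kim studies the maximum principle under a state constraint $g(t,x(t))\le0$ for data which are differentiable but not continuously differentiable. The aim is an adjoint equation. For such data the generalized gradients used by Clarke [5] and by Vinter and Pappas [19] can be larger than the derivative, and their adjoint inclusion can admit additional extremals.

For finitely many equality constraints, differentiability at the optimum and continuity nearby are enough. This is Halkin's multiplier rule [10] (see also [20]). Sussmann [18], developing an idea of Łojasiewicz, proved its counterpart for control problems with end point and state constraints. He does not need the convexity of velocity sets assumed in [11]. A known limit of this theory is that it cannot be combined with Clarke's normal cone to an arbitrary target [3], [17].

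A mixed constraint, such as a side condition of the calculus of variations, imposes an equation at every instant. The maximum principles that we know for it either assume continuous differentiability [8] or use generalized derivatives [6], [13]. We consider the problem

$$\text{(P)}\qquad\begin{array}{ll}\text{minimize}&\psi_0(x(t_0),x(T))\\ \text{subject to}&x'=f(t,x,u,v),\quad b(t,x,u,v)=0,\quad v\in U(t)\quad\text{a.e.},\\ &g(t,x(t))\le0\quad\forall t\in[t_0,T],\\ &\psi_i(x(t_0),x(T))\le0\ \ (1\le i\le i_0),\quad\varphi(x(t_0),x(T))=0,\end{array}$$

and ask whether differentiability along the optimal process, with $\partial b/\partial u$ surjective there, is still enough. We also assume bounds on $f$ and $b$ along the process and uniform differentiability of $g$; see i)–v) below. The answer depends on the geometry of the velocities.

- The maximum principle holds if the velocity sets are convex, if $b$ is scalar and $f$ is affine in $u$, or if the zero set of $b$ is lower semicontinuous in $x$ (Theorem 3.2).
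- It fails in general. Take a smooth system with scalar control and a smooth process at one point of which $f_u$ and $f_{uu}$ are linearly independent. Then some everywhere differentiable constraint, with $b_u=1$ along the process, makes that process isolated (Theorem 3.3).
- For analytic dynamics $x'=f(u)$ with as many mixed constraints as controls, it always holds if and only if $f$ takes its values in a line. For the Mayer problem of the calculus of variations, it holds with one side condition and can fail with two (Corollary 3.4).

The failure comes from a failure of Peano's theorem for implicit equations $x'=h(t,x,x')$. If $h$ is continuous and bounded, Brouwer's theorem supplies a velocity at every $(t,x)$. The existence theorems that we know add a further hypothesis, such as a Lipschitz-type condition in $x'$ [7], a nondegeneracy condition [15], or zero-dimensional sets of velocities [2]. Theorem 3.5 shows that some such hypothesis is needed: in the plane, a bounded $C^\infty$ equation may have no solution at all.

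The positive result follows the direct route of [11], through Fermat's rule and duality. Its new ingredient is a way of selecting one continuum of zeros of $b$ at each instant. This draws on Kinoshita's essential components [12], the use of the index in [2], and Fryszkowski's selection theorem [9]. The lower semicontinuous case is close to Sussmann's treatment of differential inclusions [16].

For the negative results, the constraint forces the control to oscillate so that a bounded function decreases at a fixed rate along every trajectory. The oscillations are patched together in the manner of Nash [14].

## 2. Statement of problem and preliminaries

Let $I=[t_0,T]$, let $\mathcal Z$ be a complete separable metric space, and let $U:I\rightsquigarrow\mathcal Z$. In (P) we have $x\in\mathbf R^n$, $u\in\mathbf R^l$ and $v\in\mathcal Z$. The maps $f,b,\varphi$ take values in $\mathbf R^n,\mathbf R^m,\mathbf R^d$, and $g,\psi_i$ are scalar. We write $\gamma(x)=(x(t_0),x(T))$, and $B^m$ is the closed unit ball of $\mathbf R^m$.

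A *process* is a triple $(x,u,v)$, with $x$ absolutely continuous and $u,v$ measurable, which satisfies the first line of constraints in (P). It is *admissible* if it satisfies all of them. It is a *strong local minimizer* if it is admissible and optimal among admissible processes with uniformly close states.

Fix an admissible process $(\bar x,\bar u,\bar v)$. Our assumptions are the following.

i) $f$ and $b$ are measurable in $t$ and continuous in $(x,u,v)$. The graph of $U$ is Lebesgue$\,\otimes\,$Borel measurable.

ii) For a.e. $t$, the maps $f(t,\cdot,\cdot,\bar v(t))$ and $b(t,\cdot,\cdot,\bar v(t))$ are differentiable at $(\bar x(t),\bar u(t))$, with partial derivatives $f_x(t),f_u(t),b_x(t),b_u(t)$. The matrix $b_u(t)$ has a bounded measurable right inverse $R(t)$.

iii) There are $k\in L^1(I)$ and $K,\delta>0$ such that, for a.e. $t$ and for $|x-\bar x(t)|,\,|u-\bar u(t)|,\,|s|\le\delta$,

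$$|f(t,x,u,\bar v(t))-\bar x'(t)|\le k(t)\big(|x-\bar x(t)|+|u-\bar u(t)|\big),$$

$$|b(t,x,\bar u(t)+R(t)s,\bar v(t))-s|\le K|x-\bar x(t)|+\tfrac12|s|.$$

iv) $\psi_i$ and $\varphi$ have derivatives $\psi_i'$ and $\varphi'$ at $\gamma(\bar x)$, and $\varphi$ is continuous near that point.

v) $g$ is continuous, and for some continuous function $g_x(\cdot)$,

$$g(t,\bar x(t)+y)=g(t,\bar x(t))+\langle g_x(t),y\rangle+o(|y|)\quad\text{uniformly in }t.$$

The last inequality in iii) holds if $b_x$ is bounded and the differentiability of $b$ in ii) is uniform in $t$. Set

$$\Omega(t,x,v)=\{u\mid b(t,x,u,v)=0\},\qquad F(t,x)=\{f(t,x,u,v)\mid v\in U(t),\ u\in\Omega(t,x,v)\}.$$

A *continuum* is a nonempty compact connected set. We shall use one of two further conditions, each required for a.e. $t$, all $v\in U(t)$ and $|x-\bar x(t)|\le\delta$.

**(A)** Every continuum $C\subset\Omega(t,x,v)$ lying in an affine subspace of dimension at most $m$ satisfies $\operatorname{co}f(t,x,C,v)\subset F(t,x)$.

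**(B)** $\Omega(t,\cdot,v)$ is lower semicontinuous.

Condition (A) holds if $F(t,x)$ is convex. It also holds if $m=1$ and $f$ is affine in $u$, since $C$ is then a segment.

Condition (B) holds if $b(t,x,\cdot,v)$ has a surjective derivative at each of its zeros $u$. Indeed, if $J$ is a small positive multiple of a right inverse of that derivative, then $\langle b(t,x,u+Js,v),s\rangle>0$ for $|s|=1$. This inequality persists for nearby $x$, and Brouwer's theorem gives a zero near $u$.

Call $(u,v)$ *regular at $t$* if $v\in U(t)$, $u\in\Omega(t,\bar x(t),v)$, and $b(t,\bar x(t),\cdot,v)$ has a surjective derivative at $u$. The set of such $(t,u,v)$ is product measurable, because differentiability of a continuous map can be tested on rational increments. A *variation* is an integrable function

$$d_j(t)=f(t,\bar x(t),u_j(t),v_j(t))-\bar x'(t),$$

where $(u_j,v_j)$ is measurable and regular at a.e. $t$. Put

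$$A=f_x-f_uRb_x,\qquad S=\{t\mid g(t,\bar x(t))=0\},\qquad\mathcal I=\{0\}\cup\{i\ge1\mid\psi_i(\gamma(\bar x))=0\}.$$

By iii), $\|f_x\|,\|f_u\|\le k$ and $\|b_x\|\le K$, so $A$ is integrable. Let $\mathcal W$ be the convex cone of all solutions of equations

$$w'=Aw+f_uz+\sum_{j=1}^N\alpha_jd_j,\tag{1}$$

where $z\in L^\infty$, $b_uz=0$ a.e., $\alpha_j\ge0$, and $d_1,\dots,d_N$ are variations.

We use three known theorems.

- *Measurable selection* [4, Chapter III]. A product measurable subset of $I\times Y$, with $Y$ complete separable metric, has a measurable projection on $I$ and a measurable selection over that projection. In particular, every absolutely continuous solution of $x'\in F(t,x)$ is the state of a process.
- *Kakutani's theorem* [1]. A set-valued self-map of a compact convex subset of a Banach space has a fixed point if it has closed graph and nonempty convex values.
- *Fryszkowski's theorem* [9]. Let $E\subset I$ be measurable and let $Y$ be a separable Banach space. A lower semicontinuous map from a compact metric space to nonempty closed decomposable subsets of $L^1(E;Y)$ has a continuous selection. Decomposable means closed under switching between two functions on a measurable set.

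In the next two lemmas, $E\subset I$ is measurable and $X$ is a compact metric space. A family of nonempty compact sets $C(t,\omega)$, for $t\in E$ and $\omega\in X$, is called *stable* if it is measurable in $t$ and every sequence $\omega_j\to\omega$ has a subsequence along which

$$\sup_{s\in C(t,\omega_j)}\operatorname{dist}(s,C(t,\omega))\to0\quad\text{for a.e. }t.$$

LEMMA 2.1. *Let $\beta:E\times X\times B^m\to\mathbf R^m$ be measurable in $t$ and continuous in $(\omega,s)$, with $\langle\beta(t,\omega,s),s\rangle>0$ for $|s|=1$. Then there is a stable family such that, for each $\omega$ and a.e. $t$, $C(t,\omega)$ is a continuum of zeros of $\beta(t,\omega,\cdot)$.*

*Proof.* Let $\mathcal V$ be the countable family of connected finite unions of open balls in $B^m$ with rational centers and radii. Call $V\in\mathcal V$ *$i$-good* for $(t,\omega)$ if $\beta(t,\omega,\cdot)$ has no zero on $\partial V$, has nonzero degree on $V$, and has norm less than $1/i$ on $\overline V$. This is an open condition on $\beta(t,\omega,\cdot)$ in the uniform norm. It is therefore open in $\omega$ and measurable in $t$.

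If $V$ has no zero on its boundary and has nonzero degree, it contains an $i$-good set. To see this, cover the zeros in $V$ by finitely many rational balls whose closures lie in $V\cap\{|\beta|<1/i\}$. By additivity, some component of their union has nonzero degree.

Let $V_0$ be the open unit ball, on which the degree is one. We construct $i$-good sets $V_i(t,\omega)\subset V_{i-1}(t,\omega)$ such that $\omega\mapsto V_i(\cdot,\omega)$ is continuous in measure, $\mathcal V$ being discrete. Identify $\mathcal V$ with the unit coordinate vectors of $\ell^1$, so that this is continuity in $L^1(E;\ell^1)$.

Given $V_{i-1}$, call $V$ *allowed* at $(t,\omega)$ if it is $i$-good and contained in $V_{i-1}(t,\omega)$. Let $\mathcal S(\omega)$ be the set of measurable maps $V(\cdot)$ which are allowed a.e. It is closed and decomposable. It is nonempty, as we may take the first allowed set in an enumeration of $\mathcal V$.

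If $V(\cdot)\in\mathcal S(\omega)$ and $\omega_j\to\omega$, the measure of the set where $V(t)$ is not allowed at $(t,\omega_j)$ tends to zero. Replacing $V(t)$ there by the first allowed set shows that $\mathcal S$ is lower semicontinuous. Fryszkowski's theorem gives $V_i$.

Set $C(t,\omega)=\bigcap_i\overline{V_i(t,\omega)}$. This is a decreasing intersection of continua, hence a continuum. It is measurable in $t$, and $\beta$ vanishes on it. If $\omega_j\to\omega$, a diagonal subsequence has the following property: for a.e. $t$ and each $i$, $V_i(t,\omega_j)=V_i(t,\omega)$ for all large $j$. Stability follows. □

LEMMA 2.2. *Assume i) and either (A) or (B). Let $x(t,\omega)\in\mathbf R^n$ and $c(t,\omega)\in\mathbf R^l$ be measurable in $t\in E$ and continuous in $\omega\in X$, with $|x(t,\omega)-\bar x(t)|\le\delta$. Let $v(t)\in U(t)$, numbers $\rho(t)$ and linear maps $J(t):\mathbf R^m\to\mathbf R^l$ be measurable. Suppose that*

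$$\|J\|<\rho,\qquad\langle b(t,x,c+Js,v),s\rangle>0\quad\text{for }|s|=1.\tag{2}$$

*Then there is a stable family $C(t,\omega)\subset c+\rho B^l$ such that $\operatorname{co}f(t,x,C,v)\subset F(t,x)$ for each $\omega$ and a.e. $t$.*

*Proof.* Under (A), apply Lemma 2.1 to $\beta=b(t,x,c+Js,v)$ and take images under $s\mapsto c+Js$.

Under (B), let $G(t,\omega)$ be the closure of $\{a\in\mathbf R^l\mid |a|<1,\ c+\rho a\in\Omega(t,x,v)\}$. It is nonempty by (2) and Brouwer's theorem, measurable in $t$, and lower semicontinuous in $\omega$. The set of its measurable selections is closed and decomposable in $L^1$. That set is also lower semicontinuous in $\omega$, as one sees by taking nearest points and using dominated convergence. Let $a(\omega)$ be a continuous selection, and put $C(t,\omega)=\{c+\rho\,a(\omega)(t)\}$. □

We now prepare the negative results. Put $\kappa(u)=(u,u^2-1)$ and $\Lambda=\pi\mathbf Z^2$. Note that $|\kappa|\ge\sqrt3/2$.

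LEMMA 2.3. *Let $\eta=1/30$. There is a continuous $\sigma:\mathbf R\times(\mathbf R^2\setminus\Lambda)\to[-3,3]$ such that no absolutely continuous curve $\xi$ on an interval of length $40$ satisfies*

$$\xi(t)\notin\Lambda,\qquad|\xi'(t)-\kappa(\sigma(t,\xi(t)))|\le\eta\qquad\text{a.e.}\tag{3}$$

*Proof.* Off $\Lambda$, put

$$D=(\sin^2\xi_1+\sin^2\xi_2)^{1/2},\qquad V=\arctan\frac{\cos\xi_1+\cos\xi_2}{D}.$$

A computation gives

$$\frac{\partial V}{\partial\xi_1}=-\frac{\sin\xi_1}{2D}\Big(1+\frac{\sin^2\xi_2}{1+\cos\xi_1\cos\xi_2}\Big),$$

and symmetrically for $\xi_2$. The last fraction lies in $[0,2]$, because $\sin^2\xi_2\le2(1-|\cos\xi_2|)$. Hence $\frac12\le|\nabla V|\le\frac32$, and $V$ extends to a Lipschitz function on $\mathbf R^2$. Set

$$e=(e_1,e_2)=-\frac{\nabla V}{2|\nabla V|},\qquad a=\sqrt{2(1+e_2-e_1^2)}\in[1,\sqrt3].$$

Choose smooth functions $\chi_j\ge0$ of $D$, for $j\ge1$, each vanishing near $\Lambda$. We require that their supports be locally finite off $\Lambda$, that $\sum\chi_j^2=1$ off $\Lambda$, and that $\chi_i\chi_j=0$ for $|i-j|\ge2$. With frequencies $n_j\ge2n_{j-1}>0$ to be chosen, define

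$$\sigma(t,\xi)=e_1(\xi)+a(\xi)\sum_j\chi_j(\xi)\sin n_jt.$$

Then $|\sigma|\le\frac12+\sqrt6<3$. The nonoscillating part of $\kappa(\sigma)$ is $(e_1,\,e_1^2+a^2/2-1)=e$. Thus

$$\langle\nabla V,\kappa(\sigma)\rangle=-\tfrac12|\nabla V|+\sum_jP_j(t,\xi),\tag{4}$$

where $P_j$ is a trigonometric polynomial in $t$ with frequencies among $n_j$, $2n_j$ and $n_j\pm n_{j-1}$. Its coefficients are smooth periodic multiples of $\chi_j$, and they do not depend on the frequencies.

Put $Q_j(t,\xi)=\int_0^tP_j(\tau,\xi)\,d\tau$. Every frequency of $P_j$ is at least $n_j/2$. So we can choose the $n_j$ successively to make $|Q_j|+|\nabla_\xi Q_j|\le2^{-j}/100$ everywhere.

The function $W=V-\sum_jQ_j$ satisfies $|W|<2$. It is Lipschitz in $\xi$, and by (4) it is Lipschitz in $t$. A curve satisfying (3) has $|\xi'|\le10$, so for a.e. $t$,

$$\begin{aligned}\frac d{dt}W(t,\xi(t))&=-\tfrac12|\nabla V|+\langle\nabla V,\xi'-\kappa(\sigma)\rangle-\sum_j\langle\nabla_\xi Q_j,\xi'\rangle\\&\le-\tfrac14+\tfrac1{20}+\tfrac1{10}=-\tfrac1{10}.\end{aligned}$$

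Since $|W|<2$, this cannot last for time $40$. □

For the rest of this section, $u$ is scalar and $f(t,x,u)$ is of class $C^2$. A *motion* is a pair $(x,u)$ on a nondegenerate compact interval, with $x$ absolutely continuous, $u$ measurable and $x'=f(t,x,u)$ a.e. A *tube* with open base $O\subset\mathbf R^{1+n}$ is a set

$$\mathcal T=\{(p,u)\mid p\in O,\ |u-c(p)|\le r(p)\},$$

where the center $c$ and the radius $r>0$ are continuous on $O$. The tube is *curved* if $f$ is bounded on it and $f_u,f_{uu}$ are linearly independent at each of its points. A motion *follows* $\mathcal T$ if $(t,x(t),u(t))\in\mathcal T$ a.e.

LEMMA 2.4. *Let $\mathcal T$ be a curved tube with base $O$, and let $\varepsilon>0$. There are tubes $\mathcal T\supset\mathcal T'\supset\mathcal T''$, with bases $O$, $O$ and $O''$, such that:*

*a) every motion following $\mathcal T'$ has $(t,x(t))\in O''$ a.e.;*

*b) no motion of duration $\varepsilon$ follows $\mathcal T''$.*

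*Proof.* Let $|f|\le M$ on $\mathcal T$.

*Local coordinates.* Fix $p=(t_p,x_p)\in O$ and put $a=c(p)$. Choose a linear map $Y=(Y_1,Y_2):\mathbf R^n\to\mathbf R^2$ with $Yf_u(p,a)=(1,0)$ and $Yf_{uu}(p,a)=(0,2)$. For $\rho>0$ define the linear map

$$\Xi(t,x)=\big(\rho^{-1}Y_1(x-tf(p,a)),\ \rho^{-2}Y_2(x-tf(p,a))-t\big).$$

Along a motion, the derivative of $\Xi(t,x(t))$ is $\Xi(1,f(t,x,u))$. By Taylor's formula, $\Xi(1,f(p,a+\rho s))\to\kappa(s)$ as $\rho\to0$, uniformly for $|s|\le6$.

We can therefore fix $\rho$, and then an open ball $N_p$ about $p$, such that for $q\in N_p$,

$$|c(q)-a|\le\rho,\qquad r(q)\ge7\rho,\qquad|\Xi(1,f(q,a+\rho s))-\kappa(s)|\le\eta/2\quad(|s|\le6).\tag{5}$$

We take the radius of $N_p$ to be at most $\frac12\min\{1,\operatorname{dist}(p,\partial O)\}$. Choose $0<R_p\le\varepsilon/8$ so that $N_p$ contains the cylinder

$$|t-t_p|\le3R_p,\qquad|x-x_p|\le(1+4M)R_p.$$

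*Disks which every motion must cross.* Choose points $p_j$ such that the open balls $B(p_j,R_{p_j})$ cover $O$ and each compact subset of $O$ contains only finitely many $p_j$. The balls $N_{p_j}$ are then locally finite in $O$. We index the objects attached to $p_j$ by $j$.

Pick distinct times $t_j^*\in(t_{p_j}+R_j,\ t_{p_j}+3R_j)$, and let $D_j$ be the section of the $j$-th cylinder at time $t_j^*$. A curve of speed at most $M$ whose graph starts in $B(p_j,R_j)$ reaches $D_j$ within time $\varepsilon/2$.

The sets $D_j$ are compact, disjoint and locally finite in $O$. So there are continuous functions $\chi_j$ with values in $[0,1]$, equal to $1$ near $D_j$, with pairwise disjoint compact supports $K_j\subset N_j$. Choose $0<\tau_j\le\varepsilon/160$ so small that a curve of speed at most $M$ starting on $D_j$ stays in $\{\chi_j=1\}$ for time $40\tau_j$.

*The tubes.* Let $\mathcal T'$ have center $c$ and a continuous radius $0<r'\le r$ equal to $5\rho_j$ on $K_j$. Set

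$$\Sigma_j=\{q\in K_j\mid\Xi_j(q)\in\tau_j\Lambda\},\qquad O''=O\setminus\bigcup_j\Sigma_j.$$

The set $O''$ is open. Define a continuous function $c''$ on it by $c''=c$ outside $\bigcup K_j$ and

$$c''=(1-\chi_j)c+\chi_j\big(a_j+\rho_j\,\sigma(t/\tau_j,\ \Xi_j/\tau_j)\big)\quad\text{on }K_j\setminus\Sigma_j.$$

On $K_j\setminus\Sigma_j$ we have $|c''-c|\le4\rho_j<r'$. Let $\mathcal T''$ have center $c''$ and a continuous radius $0<r''\le r'-|c''-c|$ which is at most $\eta\rho_j/20$ on $K_j\setminus\Sigma_j$.

*Proof of a).* At almost every time when a motion lies in $\Sigma_j$, the derivative of $\Xi_j(t,x(t))$ is zero, since $\Lambda$ is countable. If the motion follows $\mathcal T'$, then $|u-a_j|\le6\rho_j$ at almost all those times. By (5), the derivative then has norm at least $\sqrt3/2-\eta/2>0$. So those times form a null set.

*Proof of b).* A motion of duration $\varepsilon$ following $\mathcal T''$ meets $O$ during the first quarter of its interval. It then reaches some $D_j$, and stays in $\{\chi_j=1\}$ for time $40\tau_j$. During that time $u=a_j+\rho_js$ with $|s-\sigma|\le\eta/20$ a.e., so $|\kappa(s)-\kappa(\sigma)|\le\eta/2$. By (5), the curve $\xi(t)=\tau_j^{-1}\Xi_j(\tau_jt,x(\tau_jt))$ satisfies (3). This contradicts Lemma 2.3. □

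PROPOSITION 2.5. *Let $\mathcal T$ be a curved tube with base $O$, center $c$ and radius $r$. There are nonnegative functions $\Theta_\pm\in C^\infty(\mathbf R^{n+2})$, bounded with all their derivatives and vanishing outside $O\times\mathbf R$, such that $\Theta=\Theta_+-\Theta_-$ has these properties:*

*a) $\Theta(p,u)$ has the strict sign of $u-c(p)$ if $p\in O$ and $|u-c(p)|>r(p)$;*

*b) no motion satisfies $(t,x(t))\in O$ and $\Theta(t,x(t),u(t))=0$ a.e.*

*Proof.* Apply Lemma 2.4 repeatedly, with $\varepsilon=1,\frac12,\frac13,\dots$, and list all the tubes obtained as $\mathcal T=\mathcal T_0\supset\mathcal T_1\supset\cdots$. Write $O_i,c_i,r_i$ for their bases, centers and radii. A motion following $\mathcal T_i$ lies in $O_{i+1}$ a.e., and no motion follows all the $\mathcal T_i$. The sets

$$G_\pm=\bigcup_i\{(p,u)\mid p\in O_i,\ \pm(u-c_i(p))>r_i(p)\}$$

are open. They are disjoint because the tubes are nested. Take $\Theta_\pm$ positive exactly on $G_\pm$, by summing bump functions with sufficiently small coefficients. Then a) holds.

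A motion as in b) avoids $G_+\cup G_-$ a.e., so it follows $\mathcal T_0$. If it follows $\mathcal T_i$, it lies in $O_{i+1}$ a.e., and therefore follows $\mathcal T_{i+1}$. Thus it follows all the tubes, which is impossible. □

## 3. Main results

We begin with the form of Fermat's rule that is needed for (P).

PROPOSITION 3.1. *Let $(\bar x,\bar u,\bar v)$ be a strong local minimizer satisfying i)–v) and either (A) or (B). Suppose that $\varphi'\gamma(\mathcal W)=\mathbf R^d$. Then no $\bar w\in\mathcal W$ satisfies*

$$\varphi'\gamma(\bar w)=0,\qquad\psi_i'\gamma(\bar w)<0\ \ (i\in\mathcal I),\qquad\langle g_x(t),\bar w(t)\rangle<0\ \ (t\in S).$$

*Proof.* Suppose that $\bar w$ does.

*Step 1: a family of directions.* Choose $w_i^\pm\in\mathcal W$ which $\varphi'\gamma$ sends to plus and minus the $i$-th coordinate vector. For $y\in B^d$, let $w_y$ be $\sum_i(y_i^+w_i^++y_i^-w_i^-)$ plus a fixed large multiple of $\bar w$. Then for some open neighborhood $S'$ of $S$ in $I$ and all $y\in B^d$,

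$$\varphi'\gamma(w_y)=y,\qquad\psi_i'\gamma(w_y)\le-1\ \ (i\in\mathcal I),\qquad\langle g_x,w_y\rangle\le-1\ \text{ on }S'.\tag{6}$$

The function $w_y$ solves (1) with fixed variations $d_1,\dots,d_N$, with continuous coefficients $\alpha_j(y)\ge0$, and with $z=z_y$ depending continuously on $y$ in $L^\infty$.

Put $M=1+\max_y\|w_y\|_\infty$ and $M_R=1+\sup\|R\|$. We fix a small $\varepsilon\in(0,1)$, and afterwards a small $h>0$. Constants $C_1,C_2,C_3$ will not depend on $\varepsilon$ or $h$.

*Step 2: where to look for controls.* Let $x=\bar x(t)+hw$ with $w\in\mathbf R^n$, $|w|\le M$. We define data satisfying (2) for each index $j=0,\dots,N$.

For $j=0$, put $v_0=\bar v$ and first consider

$$c=\bar u+h(z_y-Rb_xw),\qquad J=h\varepsilon R,\qquad\rho=h\varepsilon M_R.$$

Let $T_0$ be the measurable set of $t$ such that, for all $|w|\le M$ and $y\in B^d$,

$$\begin{aligned}|b(t,x,c+Js,\bar v)-h\varepsilon s|&\le h\varepsilon/2&&(|s|\le1),\\ |f(t,x,u,\bar v)-\bar x'-h(Aw+f_uz_y)|&\le h\varepsilon(1+M_Rk)&&(|u-c|\le\rho).\end{aligned}\tag{7}$$

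Then (2) holds on $T_0$. By ii), a.e. $t$ belongs to $T_0$ for all small $h$.

Off $T_0$, use instead $c=\bar u$, $J=3hKMR$ and $\rho=3hKMM_R$. For small $h$, assumption iii) gives (2), and it also gives

$$|f(t,x,u,\bar v)-\bar x'-h(Aw+f_uz_y)|\le C_1hk\qquad(|u-c|\le\rho).\tag{8}$$

For $j\ge1$, let $R_j(t)$ be a measurable right inverse of the derivative of $b(t,\bar x(t),\cdot,v_j(t))$ at $u_j(t)$. Take $v=v_j$, $c=u_j$, $J=r_jR_j$ and $\rho=r_j(1+\|R_j\|)$. Here $r_j(t)>0$ is measurable, independent of $h$, and so small that (2) and

$$|f(t,x,u,v_j)-\bar x'-d_j|<\varepsilon\qquad(|u-c|\le\rho)\tag{9}$$

hold for $x=\bar x(t)$. Let $T_j$ be the measurable set of $t$ at which both hold whenever $|x-\bar x(t)|\le hM$. By continuity, a.e. $t$ belongs to $T_j$ for all small $h$.

*Step 3: a fixed point.* Divide $I$ into $L$ equal parts. In each part, lay out from the left consecutive intervals of relative lengths $h\alpha_1(y),\dots,h\alpha_N(y)$. Let $E_j(y)$ be the intersection of $T_j$ with the union of the $j$-th intervals, and let $E_0(y)$ be the rest of $I$. Take $L$ so large that, for all $t$, $y$ and $j\ge1$,

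$$\Big|\frac1h\int_{[t_0,t]\cap E_j(y)}d_j-\alpha_j(y)\int_{[t_0,t]\cap T_j}d_j\Big|\le\varepsilon.\tag{10}$$

This is possible because $1_{T_j}d_j$ can be approximated in $L^1$ by continuous functions.

Let $X$ be the set of pairs $\omega=(w,y)$ with $y\in B^d$, $w$ absolutely continuous, $|w(t_0)|\le M$ and

$$|w'|\le C_2(1+k)+h^{-1}\Big(1+\sum_j|d_j|\Big)\quad\text{a.e.}$$

It is compact and convex in $C(I;\mathbf R^n)\times\mathbf R^d$. Let $\Pi$ be the projection onto $MB^n$, and put $x(t,\omega)=\bar x(t)+h\Pi w(t)$. Apply Lemma 2.2 to the data of Step 2, with $\Pi w(t)$ in place of $w$. We obtain stable families $\mathcal C_0$ on $I$ and $\mathcal C_j$ on $T_j$.

Let $\Phi(\omega)$ be the set of pairs $(\tilde w,\tilde y)$ such that $\tilde w$ is absolutely continuous and

$$\tilde w(t_0)=w_y(t_0),\qquad\bar x'+h\tilde w'\in\operatorname{co}f\big(t,x(t,\omega),\mathcal C_j(t,\omega),v_j(t)\big)\ \text{ a.e. on }E_j(y),\quad0\le j\le N,$$

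while $\tilde y$ is the projection onto $B^d$ of $y-h^{-1}\varphi(\gamma(x(\cdot,\omega)))$. This set is nonempty and convex. By (7)–(9), it lies in $X$ for a suitable $C_2$.

The graph of $\Phi$ is closed. Indeed, let $\omega_i\to\omega$, and let $(\tilde w_i,\tilde y_i)\in\Phi(\omega_i)$ converge to $(\tilde w,\tilde y)$. Then $\tilde w_i'\to\tilde w'$ weakly in $L^1$, and a.e. $t\in E_j(y)$ lies in $E_j(y_i)$ for large $i$. By stability, along a subsequence the distance from $\bar x'(t)+h\tilde w_i'(t)$ to the convex set prescribed at $\omega$ tends to zero a.e. Mazur's lemma gives the inclusion for $\tilde w$. The other two conditions pass to the limit by continuity.

Kakutani's theorem now gives a fixed point $(w,y)$.

*Step 4: the fixed point is admissible and has lower cost.* Subtract the equation of $w_y$ from that of $w$ and integrate. We have $|\Pi w-w_y|\le|w-w_y|$. So (7)–(10) and Gronwall's lemma give

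$$\|w-w_y\|_\infty\le C_3\Big(\varepsilon+\int_{I\setminus T_0}k+\int_{I\setminus E_0(y)}k+\sum_{j=1}^N\int_{I\setminus T_j}|d_j|\Big).$$

The set $I\setminus E_0(y)$ has measure $O(h)$. Hence all the integrals tend to zero with $h$, uniformly in $y$, and $\|w-w_y\|_\infty\le2C_3\varepsilon$ for small $h$.

For small $\varepsilon$ it follows that $\Pi w=w$. By Lemma 2.2, $x=\bar x+hw$ then satisfies $x'\in F(t,x)$, so it is the state of a process. By (6) and iv),

$$y-h^{-1}\varphi(\gamma(x))=O(\varepsilon)+o(1).$$

This vector therefore lies in $B^d$ and equals its own projection, which is $y$. Thus $\varphi(\gamma(x))=0$.

Also by (6), iv) and v), we have $\psi_i(\gamma(x))<\psi_i(\gamma(\bar x))$ for $i\in\mathcal I$, and $g(t,x(t))<0$ on $S'$. The remaining inequalities hold strictly at $\bar x$, uniformly on the compact set $I\setminus S'$, and they persist for small $h$. Since $\|x-\bar x\|_\infty\le hM$, this contradicts minimality. □

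THEOREM 3.2. *Let $(\bar x,\bar u,\bar v)$ be a strong local minimizer of (P) satisfying i)–v) and either (A) or (B). Then there are numbers $\lambda_i\ge0$ $(i\in\mathcal I)$, a vector $\nu\in\mathbf R^d$ and a nonnegative Radon measure $\mu$ supported in $S$, not all zero, together with $\ell\in L^1(I;\mathbf R^m)$ and an absolutely continuous $p$, such that the function*

$$q(t)=p(t)+\int_{[t_0,t]}g_x\,d\mu$$

*satisfies:*

*a) $-p'=f_x^*q-b_x^*\ell$ a.e.;*

*b) $f_u^*q=b_u^*\ell$ a.e.;*

*c) for a.e. $t$, $\ \langle q(t),f(t,\bar x(t),u,v)\rangle\le\langle q(t),\bar x'(t)\rangle$ for every $(u,v)$ regular at $t$;*

*d) $(p(t_0),-q(T))=\sum_{i\in\mathcal I}\lambda_i\psi_i'+\varphi'^*\nu$.*

*Proof.* We first find $(\lambda,\mu,\nu)\ne0$, with the stated signs, such that

$$\sum_i\lambda_i\psi_i'\gamma(w)+\int\langle g_x,w\rangle\,d\mu+\langle\nu,\varphi'\gamma(w)\rangle\ge0\qquad\forall w\in\mathcal W.\tag{11}$$

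Case 1: $\varphi'\gamma(\mathcal W)\ne\mathbf R^d$. This convex cone lies in a half-space, so (11) holds with $\lambda=0$, $\mu=0$ and some $\nu\ne0$.

Case 2: $\varphi'\gamma(\mathcal W)=\mathbf R^d$. In $\mathbf R^{\mathcal I}\times C(S)\times\mathbf R^d$, consider the convex set of all points

$$\big((\psi_i'\gamma(w)+a_i)_i,\ \ \langle g_x,w\rangle|_S+a,\ \ \varphi'\gamma(w)\big),$$

where $w\in\mathcal W$, $a_i>0$, and $a\in C(S)$ is positive. It has nonempty interior, because the image of a bounded subset of $\mathcal W$ under $\varphi'\gamma$ covers $B^d$. By Proposition 3.1 it does not contain $0$. Separation and the Riesz theorem give (11).

Let $(\zeta_0,\zeta_1)$ be the right side of d). Define $p$ by the linear equation $-p'=A^*q$ and the condition $q(T)=-\zeta_1$. Put $\ell=R^*f_u^*q$. Then a) holds. Integration by parts turns (11) into

$$\langle\zeta_0-p(t_0),w(t_0)\rangle-\int_I\Big\langle q,\ f_uz+\sum_j\alpha_jd_j\Big\rangle\,dt\ge0$$

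for every solution of (1). Since $w(t_0)$ is arbitrary, d) follows.

Varying $z$ shows that $f_u^*q$ is orthogonal to $\ker b_u$ a.e. The range of $\mathrm{Id}-Rb_u$ lies in $\ker b_u$, so b) follows.

Finally, $\int_I\langle q,d_1\rangle\le0$ for every variation $d_1$. If c) failed, measurable selection would give regular pairs violating it on a set of positive measure, on which we may assume that $f-\bar x'$ is bounded. Using $(\bar u,\bar v)$ elsewhere, we would get a variation with $\int_I\langle q,d_1\rangle>0$. □

The next theorem shows that Theorem 3.2 becomes false if both (A) and (B) are dropped.

THEOREM 3.3. *Let $u$ be scalar, let $f(t,x,u)$ be of class $C^2$, and let $(\bar x,\bar u)$ be a $C^\infty$ solution of $x'=f(t,x,u)$ on $I$. Suppose that $f_u$ and $f_{uu}$ are linearly independent at one point $(t_*,\bar x(t_*),\bar u(t_*))$. Then there is a scalar function $b(t,x,u)$ such that:*

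*a) $b$ is locally Lipschitz, differentiable everywhere, and $C^\infty$ off the graph of $(\bar x,\bar u)$;*

*b) $|b(t,x,u)-(u-\bar u(t))|\le C|x-\bar x(t)|^2$ everywhere, for some constant $C$;*

*c) for some $\delta>0$, the pair $(\bar x,\bar u)$ is the only process of $x'=f$, $b=0$ on $I$ with $\|x-\bar x\|_\infty<\delta$.*

*Consequently $(\bar x,\bar u)$ is a strong local minimizer of $x_1(T)$, with free end points and no state constraint. Assumptions i)–v) hold for this problem, but the conclusion of Theorem 3.2 does not.*

*Proof.* After a translation we may assume that $\bar x=0$, $\bar u=0$ and $f(t,0,0)=0$. We may also assume that $t_*$ is interior to $I$. For small $\delta$, the tube with

$$O=\{|t-t_*|<\delta,\ 0<|x|<\delta\},\qquad c=0,\qquad r=|x|^2$$

is curved. Let $\Theta$ be given by Proposition 2.5. Fix $\theta\in C_c^\infty(\mathbf R)$ with

$$\theta(s)=s\ \ (|s|\le1),\qquad|\theta(s)|<|s|\ \ (|s|>1),\qquad|\theta|\le2,\qquad|\theta'|\le1.\tag{12}$$

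Define $b(t,0,u)=u$ and, for $x\neq0$,

$$b(t,x,u)=u-|x|^2\theta(u/|x|^2)+\Theta(t,x,u).$$

The functions $\Theta_\pm$ are nonnegative, vanish for $x=0$, and have bounded second derivatives. So they are $O(|x|^2)$, which gives b). The middle term is smooth off $\{x=0,\ u=0\}$, and its gradient is bounded on bounded sets. Together with b), this gives a).

If $|u|>|x|^2$, then $b$ has the strict sign of $u$. So $b=0$ implies both $|u|\le|x|^2$ and $\Theta=0$. Consider a process with $\|x\|_\infty<\delta$. If $x(t_*)\ne0$, its restriction to a short interval about $t_*$ contradicts Proposition 2.5. Hence $x(t_*)=0$. Since $|u|\le|x|^2$, the speed $|x'|$ is at most a constant times $|x|$, and Gronwall's lemma gives c).

Assumptions i)–v) hold with $R=1$, $b_x=0$ and $g=-1$. The only multiplier available for nontriviality is $\lambda_0$. Conditions a) and d) of Theorem 3.2 give $-p'=f_x^*p$ and $p(t_0)=0$. So $p=0$, and then $\lambda_0=0$. □

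COROLLARY 3.4. *a) Let $f:\mathbf R^m\to\mathbf R^n$ be real analytic. Consider all problems (P) with dynamics $x'=f(u)$ and $m$ mixed constraints. The conclusion of Theorem 3.2 holds at every strong local minimizer satisfying i)–v), in all these problems, if and only if $f(\mathbf R^m)$ lies in a line.*

*b) For the Mayer problem with side conditions $b(t,x,x')=0$, that conclusion holds under i)–v) if there is one side condition. For each $m\ge2$ it can fail with $m$ side conditions.*

*Proof.* If $f(\mathbf R^m)$ lies in a line, the image of every continuum is convex. So (A) holds.

Otherwise there are three points whose images are not collinear. After an affine change of $u$, they lie on a curve $\Gamma(s)=(s,\iota s^2,0,\dots,0)$ with $\iota\in\{0,1\}$; for $m=1$ read $\Gamma(s)=s$. The analytic curve $f\circ\Gamma$ does not lie in a line. So its first two derivatives are linearly independent at some $s_0$.

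Apply Theorem 3.3 to $f\circ\Gamma$ with the constant control $s_0$, obtaining a constraint $b_1(t,x,u_1)=0$. If $m\ge2$, add the constraints $u_2-\iota u_1^2=0$ and $u_3=\dots=u_m=0$. The resulting problem satisfies i)–v) with $b_x=0$. As in Theorem 3.3, it has no multipliers. This proves a).

In b) the dynamics are $x'=u$, so (A) holds when $m=1$. For $m\ge2$, apply a) to the identity map of $\mathbf R^m$. □

We turn to implicit equations. A solution is an absolutely continuous function satisfying the equation a.e.

THEOREM 3.5. *a) For every $\varepsilon>0$ there is a $C^\infty$ map $h:\mathbf R\times\mathbf R^2\times\mathbf R^2\to\mathbf R^2$, bounded with all its derivatives and $(1+\varepsilon)$-Lipschitz in its last variable, such that*

$$x'=h(t,x,x')\tag{13}$$

*has no solution on any nondegenerate interval.*

*b) Let $h:I\times\mathbf R^n\times\mathbf R^n\to\mathbf R^n$ be bounded, measurable in $t$ and continuous in the other variables. For each $x_0$ there is a Lipschitz function $x$ on $I$ with $x(t_0)=x_0$ such that, for a.e. $t$, $x'(t)$ lies in the convex hull of one continuum of fixed points of $h(t,x(t),\cdot)$. In particular, $x$ solves (13) if all components of these fixed point sets are convex.*

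*Proof.* a) Take $f=(u,u^2)$. The tube with base $\mathbf R^3$, center $0$ and radius $r=\varepsilon/8$ is curved. Let $\Theta$ be given by Proposition 2.5, multiplied by a positive constant so that $|\partial\Theta/\partial u|\le\varepsilon/2$. With $\theta$ as in (12), put $\theta_r(u)=r\theta(u/r)$ and

$$h(t,x,y)=\big(\theta_r(y_1)-\Theta(t,x,y_1),\ \theta_r(y_1)^2\big).$$

Its Lipschitz constant in $y$ is at most $1+\varepsilon/2+4r=1+\varepsilon$.

For a solution of (13), the function $u=x_1'$ satisfies $u-\theta_r(u)+\Theta(t,x,u)=0$. If $|u|>r$, both $u-\theta_r(u)$ and $\Theta$ have the strict sign of $u$. Hence $|u|\le r$ a.e., and so $\Theta(t,x,u)=0$ and $x_2'=u^2$ a.e. This contradicts Proposition 2.5.

b) Let $|h|<M$, and let $X$ be the compact convex set of $M$-Lipschitz curves starting at $x_0$. Apply Lemma 2.1 to $\beta(t,x,s)=Ms-h(t,x(t),Ms)$. The map

$$x\mapsto\{\tilde x\in X\mid\tilde x'(t)\in M\operatorname{co}C(t,x)\ \text{a.e.}\}$$

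has nonempty convex values. Its graph is closed, as in Step 3 of Proposition 3.1. Any fixed point has the required property. □

Part b) applies when $n=1$, when $h$ is $1$-Lipschitz in its last variable for the Euclidean norm, and when the fixed point sets are totally disconnected, as in [2]. We claim no novelty for these special cases. The first two show that neither the dimension nor the Lipschitz constant in a) can be improved.

REMARK 3.6. The uniformity in v) is used tacitly in the proof of [11, Proposition 2.1]. In Theorem 3.2 it cannot be replaced by differentiability of $g$ together with continuity of $g_x$ along $\bar x$.

Take $I=[0,1]$, $n=1$, $f=b=u$ and the cost $x(1)$. Let $\chi\ge0$ be smooth and supported in $(\frac12,2)$, with $\chi(1)=1$. Put

$$g(t,x)=x+2|x|\,\chi(|x|/t^2)\quad(t\neq0),\qquad g(0,x)=x.$$

The added term is $O(t^2)$ and is smooth off the origin. So $g$ is differentiable everywhere, and $g_x(t,0)=1$. A constant state with $0<|x|\le1$ violates the constraint at $t=\sqrt{|x|}$. Hence $\bar x=0$ is a strong local minimizer. But conditions a) and d) of Theorem 3.2 give $p=0$ and $\mu(I)=-\lambda_0$, so all the multipliers vanish.
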